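# Error Probability of Gaussian Multiple-Access Channels with Energy Harvesting and Energy Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Chen and Fan showed that a $K$-user Gaussian multiple-access channel (MAC) with energy cooperation has the same capacity region under energy harvesting as under average power constraints. We extend this equivalence to error probabilities. Let the arrivals be i.i.d. with positive means and finite variances, and known in advance to the transmitters only. With infinite buffers, the minimum error probability at blocklength $n$ is within $O(\log n/\sqrt n)$ of that of the average-power channel, averaged over the total harvested energy. This holds uniformly in all message sizes. The difference still vanishes under a moment of order $4/3$, and this order cannot be lowered. For bounded arrivals, buffers of size $\omega(n^{1/4}\sqrt{\log n})$ suffice. For finite variances and infinite buffers, we also find the exact second-order error probability at every extreme point of the region with positive rates, and we attain it with causal knowledge of the arrivals. If such a point needs cooperation and the arrival covariance is nonsingular, every fixed cooperation policy is strictly suboptimal.

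**Keywords:** Multiple-access channel, energy harvesting, energy cooperation, finite blocklength.

## I. Introduction

Sensors that harvest ambient energy cannot control when it arrives or which node receives it. Buffers move energy forward in time, and wireless power transfer moves it between nodes at a loss. Dong, Chen and Fan [1, Theorem 2] proved that, for the Gaussian MAC, these two tools give the capacity region of an average-power channel with energy cooperation. They attained it with a saving phase and a fixed cooperation policy. Their theorem does not say how reliable a code of a given length and size can be.

This paper compares the two channels at equal blocklength and equal message sizes. We first study the average-power channel with cooperation as a baseline (Theorem 1). Our main result, Theorem 2, says that the two channels have asymptotically the same minimum error probability, uniformly in the message sizes. It assumes that the transmitters know the arrivals in advance, as the power control policies of [1, Definition 1] allow, and that the arrivals have a moment of order $4/3$. The proof converts an *arbitrary* average-power code into an energy harvesting code, so it requires no knowledge of optimal codes.

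Theorem 3 assumes finite variance and evaluates the error probability at extreme points with positive rates. There, advance knowledge is unnecessary, but the transfers must in general adapt to the arrivals. We do not determine the optimum under causal knowledge on flat parts of the boundary.

### A. Related Works

Ozel and Ulukus [2] found the capacity of the single-user channel with an infinite buffer. Throughput-optimal energy cooperation was studied in [3], [4]. The MAC with finite buffers and no cooperation was treated approximately in [5]. For one user, [6]–[9] bound the finite-blocklength backoff from capacity. The best of these bounds have order $\sqrt n$, but their coefficients do not match.

For the ordinary Gaussian MAC, second-order inner bounds appear in [10]–[12], and Kosut [13] proved a converse of the correct order. Tan [14] proved the matching converse at the corner points for two users; see [15] for an account of his later work on the sum-rate face. None of these MAC results involves harvesting or energy transfer.

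Our proof of Theorem 1 borrows Tan's idea of inflating the auxiliary output variance on an exceptional subspace. It also uses the near-Gaussianity of typical projections [16]. Randomly rotating a code is a classical device (see, e.g., [17]), as is the second-moment bound for Gaussian mixtures [18]. We use them to hide the cost of energy causality in the noise.

*Notation:* $\Phi=\{1,\dots,K\}$, $S_j=\{1,\dots,j\}$, $x(S)=\sum_{k\in S}x_k$ and $\mathsf C(x)=\frac12\log(1+x)$. Logarithms are natural. We write $\mathbf 1_k$ for the $k$th unit vector, $\Pi_H$ for orthogonal projection onto $H$, and $\varphi$ for the standard Gaussian density on $\mathbb R^n$. Positive constants $c,C$ may change between lines and never depend on $n$.

## II. System Model

We use the normalized channel of [1], with one symbol per slot:
$$Y_i=\sum_{k=1}^K X_{k,i}+Z_i,\qquad 1\le i\le n,$$
where the $Z_i$ are i.i.d. $\mathcal N(0,1)$. User $k$ has a message $W_k$ that is uniform on $M_k$ values, and $M=(M_1,\dots,M_K)$. The messages, the noise and the arrival process are independent.

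### A. Energy Harvesting Model

User $k$ harvests $e_k(i)\ge0$ in slot $i$. Unless stated otherwise, we assume the following.

- **A1.** The buffers are infinite and initially empty.
- **A2.** The vectors $e(i)$ are i.i.d. Their coordinates may be dependent.
- **A3.** Each mean $\bar e_k=\mathbb E e_k(1)$ is positive and finite.

Put $A_k(t)=\sum_{i\le t}e_k(i)$ and $\bar E_n=A(n)/n$.

### B. Energy Cooperation Model

If user $k$ sends $\delta_{kj}(i)\ge0$ to user $j$, then $\alpha_{kj}\delta_{kj}(i)$ arrives. As in [1], efficiencies refer to best routes. With $\alpha_{kk}=1$, this means $\alpha_{kl}\alpha_{lj}\le\alpha_{kj}$. Energy causality requires, for all $k$, $t$, messages and arrivals,
$$\sum_{i\le t}\Big(X_{k,i}^2+\sum_{j\ne k}\big(\delta_{kj}(i)-\alpha_{jk}\delta_{jk}(i)\big)\Big)\le A_k(t).\tag{1}$$
With buffers of size $B$, stored energy above $B$ is lost at the end of each slot, and the stored energy must stay nonnegative.

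Let $\mathcal K$ be the convex cone generated by the vectors $\alpha_{kj}\mathbf 1_j-\mathbf 1_k$ and $-\mathbf 1_k$. The powers available from a budget $s\in\mathbb R_+^K$ form the set
$$\mathcal P(s)=(s+\mathcal K)\cap\mathbb R_+^K .$$
A *routing matrix* has entries $\Theta_{jk}=\alpha_{kj}\theta_{kj}$, where $\theta_{kj}\ge0$ and $\sum_j\theta_{kj}\le1$. It describes user $k$ passing the fraction $\theta_{kj}$ of its energy to user $j$. We have
$$\mathcal P(s)=\{\Theta s:\Theta\text{ is a routing matrix}\}.\tag{2}$$

The inclusion $\supseteq$ is immediate. For the other, take $w\ge0$ and put $\lambda_k=\max_j\alpha_{kj}w_j$. Then $\lambda\ge w$ and $\lambda_k\ge\alpha_{kl}\lambda_l$. Hence every $p\in\mathcal P(s)$ satisfies $w\cdot p\le\lambda\cdot p\le\lambda\cdot s=\max_\Theta w\cdot\Theta s$. This suffices because the right side of (2) is compact, convex and downward closed in $\mathbb R_+^K$.

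### C. Optimal Policies

**Definition 1.** In an *energy harvesting code*, the transfers are functions of the arrivals, $X_k$ is a function of $W_k$ and the arrivals, and (1) holds. The decoder sees only $Y$. Let $\varepsilon_{\rm EH}(n,M)$ be the infimum of $\Pr\{\hat W\ne W\}$ over these codes. Let $\varepsilon_B(n,M)$ be the infimum with buffers of size $B$.

**Definition 2.** A code is *online* if its actions in slot $i$ depend on the arrivals only through $e(1),\dots,e(i)$. The corresponding infimum is $\varepsilon_{\rm on}(n,M)$. A sequence of codes uses *fixed cooperation* if, with probability tending to one, the totals $\sum_i\delta_{kj}(i)$ equal deterministic numbers, which may depend on $n$.

### D. Average-Power Channel

Let $\varepsilon_{\rm g}(n,M,p)$ be the minimum error probability of the ordinary Gaussian MAC when every codeword satisfies $\|x_k\|^2\le np_k$. Define
$$\varepsilon_{\rm g,EC}(n,M,s)=\min_{p\in\mathcal P(s)}\varepsilon_{\rm g}(n,M,p),\qquad \bar\varepsilon(n,M)=\mathbb E\,\varepsilon_{\rm g,EC}(n,M,\bar E_n).$$
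The maximum-likelihood error is continuous in the codewords. By compactness and (2), these minima are attained and are continuous in $p$ and $s$.

## III. The Error Probabilities

### A. Gaussian MAC with Energy Cooperation

Let $\mathcal C_{\rm g}(p)=\{R\ge0:R(S)\le\mathsf C(p(S))\text{ for all }S\subseteq\Phi\}$. The capacity region found in [1] is $\mathcal C=\bigcup_{p\in\mathcal P(\bar e)}\mathcal C_{\rm g}(p)$.

Fix an extreme point $R$ of $\mathcal C$ with positive coordinates. By Lemma 1 in Appendix A, exactly one $p\in\mathcal P(\bar e)$ has $R\in\mathcal C_{\rm g}(p)$. After relabeling the users, $R(S_j)=\mathsf C(P_j)$ for all $j$, where $P_j=p(S_j)$ and $P_0=0$. Fix $L\in\mathbb R^K$ and consider message sizes with
$$\log M_k=nR_k+\sqrt n\,L_k+o(\sqrt n).\tag{3}$$

Let $\xi_0\sim\mathcal N(0,2)$ and $\xi_k\sim\mathcal N(0,p_k(1+P_{k-1}))$ be independent. Define
$$N_j=\frac{2\sum_{k=1}^j\xi_k-P_j\xi_0}{2(1+P_j)},\qquad \Psi(d)=\Pr\Big\{L(S_j)\le\frac{d(S_j)}{2(1+P_j)}+N_j\ \text{ for all }j\Big\}.\tag{4}$$
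Finally, put
$$\mathcal T=\mathcal K+\mathbb R(p-\bar e),\qquad \Psi^*(g)=\sup_{d\in\mathcal T}\Psi(g+d).$$
The cone $\mathcal T$ consists of the power changes obtained by adjusting the transfers or discarding energy.

**Theorem 1.** *Let $R$ be an extreme point of $\mathcal C$ with positive coordinates, and assume (3). If $g_n\to g$, then*
$$\varepsilon_{\rm g,EC}\big(n,M,\bar e+g_n/\sqrt n\big)\to1-\Psi^*(g).$$

*Proof:* See Appendix A.

### B. Gaussian MAC with Energy Cooperation and Energy Harvesting

The main theorem places no restriction on the message sizes.

**Theorem 2.** *Under A1–A3, $\varepsilon_{\rm EH}(n,M)\ge\bar\varepsilon(n,M)$ for all $n$ and $M$. Put*
$$\Delta_n=\sup_M\big(\varepsilon_{\rm EH}(n,M)-\bar\varepsilon(n,M)\big).$$

*(a) If $\mathbb E\,e_k(1)^{4/3}<\infty$ for all $k$, then $\Delta_n\to0$.*

*(b) If the arrivals have finite variances, then $\Delta_n=O(\log n/\sqrt n)$.*

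*(c) If the arrivals are bounded and the buffers have size $B$, then for all $n\ge2$, $B>0$ and $M$,*
$$0\le\varepsilon_B(n,M)-\bar\varepsilon(n,M)\le C\Big(\frac1{\sqrt n}+\frac{\sqrt n}{B^2}\Big)\log n,$$
*where $C$ depends only on $K$, the efficiencies and the arrival law.*

*(d) For $K=1$, there is an arrival law with all positive moments of order below $4/3$ finite for which $\limsup_n\Delta_n>0$.*

*Proof:* See Appendix B.

**Remark 1.** Under its moment condition, part (a) and the law of large numbers give the equality of capacity regions in [1]. Part (a) also covers rates that approach any boundary point at any speed. The arrivals matter only through the $K$ totals $A_k(n)$.

**Theorem 3.** *Assume A1–A3, let $e(1)$ have finite covariance matrix $\Sigma$, and let $G\sim\mathcal N(0,\Sigma)$. Let $R$ be an extreme point of $\mathcal C$ with positive coordinates, and assume (3). Then*
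$$\lim_n\varepsilon_{\rm on}(n,M)=\lim_n\varepsilon_{\rm EH}(n,M)=1-\mathbb E\sup_{d\in\mathcal T}\Psi(G+d).\tag{5}$$
*The error probabilities $\varepsilon_n$ of any sequence of codes with fixed cooperation satisfy*
$$\liminf_n\varepsilon_n\ge1-\sup_{d\in\mathcal T}\mathbb E\,\Psi(G+d).\tag{6}$$
*If $p\ne\bar e$ and $\Sigma$ is nonsingular, the right side of (6) strictly exceeds that of (5).*

*Proof:* See Appendix C.

**Remark 2.** For the capacity region, [1] shows that the arrival fluctuations are irrelevant and that fixed cooperation suffices. By Theorem 3, neither conclusion extends to second order. Note that $p\neq\bar e$ whenever $R\notin\mathcal C_{\rm g}(\bar e)$, that is, whenever $R$ needs cooperation.

## IV. Example

After normalization, the two-user example of [1] has $\alpha_{12}=3/2$, $\alpha_{21}=4/15$, $e_1\sim\mathcal U(0,1.6)$ and $e_2\sim\mathcal U(0,6)$. Take the two arrivals to be independent.

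The unique maximizer of $1.14R_1+R_2$ over $\mathcal C$ uses $p=(0.4,3.6)$, so user 1 gives away half of its energy. Here $\mathcal T=\{d:1.5d_1+d_2\le0\}$. With $\Gamma=1.5G_1+G_2\sim\mathcal N(0,3.48)$, the limiting success probability in (5) is
$$\mathbb E\max_{x\in\mathbb R}\Pr\Big\{L_1\le\frac{x}{2.8}+N_1,\ \ L_1+L_2\le\frac{\Gamma-x/2}{10}+N_2\ \Big|\ \Gamma\Big\}.$$
The users pool their surplus $\Gamma$ and then choose the share $x$ of user 1. Fixed cooperation forces $x=G_1+\text{constant}$.

## V. Conclusion

With advance knowledge of the arrivals and a moment of order $4/3$, energy causality has asymptotically no effect on the minimum error probability. With finite variance, causal knowledge suffices at extreme points with positive rates, provided the transfers may adapt. Whether it suffices on flat parts of the boundary remains open.

## Appendix A: Proof of Theorem 1

### A. Geometry

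Put $z=p-\bar e\in\mathcal K$. The cone $\mathcal T$ is finitely generated, hence closed. Its definition gives
$$\mathcal K-z\subseteq\mathcal T,\qquad z+\tau d\in\mathcal K\ \text{ for each }d\in\mathcal T\text{ and all small }\tau>0.\tag{7}$$

**Lemma 1.** *The vector $p$ is unique and positive. After relabeling, the tight constraints of $\mathcal C_{\rm g}(p)$ at $R$ are exactly those of $S_1,\dots,S_K$. Moreover, $\min_jd(S_j)\le-c\|d\|$ for all $d\in\mathcal T$.*

*Proof:* Suppose $R\in\mathcal C_{\rm g}(p)$ with $p\in\mathcal P(\bar e)$. Then $p>0$, and $R$ is a vertex of this polymatroid with no zero coordinate. It is therefore a successive-decoding vertex [19], so $p$ is determined by $R$ and a decoding order. The set of such $p$ is thus finite. It is also convex, so it is a single point.

If a nonempty $S$ is not one of the $S_j$, strict concavity gives
$$R(S)=\sum_{k\in S}\big(\mathsf C(P_k)-\mathsf C(P_{k-1})\big)<\mathsf C(p(S)).$$
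Suppose a nonzero $d\in\mathcal T$ had $d(S_j)\ge0$ for all $j$. By (7), for small $\tau$ we would have $p+\tau d\in\mathcal P(\bar e)$ and $R\in\mathcal C_{\rm g}(p+\tau d)$, contradicting uniqueness. Compactness of the unit sphere in $\mathcal T$ gives $c$. ∎

### B. The Ordinary MAC with Perturbed Powers

**Lemma 2.** *Assume (3), and let $\hat p=p+d_n/\sqrt n$ be bounded and nonnegative. The following hold along any subsequence.*

*(i) If $\min_jd_n(S_j)\to-\infty$, then $\varepsilon_{\rm g}(n,M,\hat p)\to1$.*

*(ii) If $d_n\to d$, then $\varepsilon_{\rm g}(n,M,\hat p)\to1-\Psi(d)$. Independent codewords drawn uniformly from the power spheres attain this limit on average.*

*Proof:* Write $\hat P_j=\hat p(S_j)$, $Y^j=Z+\sum_{k\le j}X_k$ and $\mu_j=\sum_{k\le j}\log M_k$. For any sub-probability density $q$,
$$\Pr\Big\{\hat W=W,\ \log\frac{\varphi(Z)}{q(Y^j)}<\mu_j-n^{1/4}\Big\}\le e^{-n^{1/4}}.\tag{8}$$
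This is the Verdú–Han bound [20]: fix the messages outside $S_j$ and integrate $q$ over the disjoint decoding sets.

*Step 1: Partitioning a codebook.* Fix $\Lambda\ge2$. For large $n$, we partition each message set into cells $\mathcal A$, with subspaces $H_{\mathcal A}$ and positive weights $\pi_{\mathcal A}$ of total at most one. They have two properties:

- The second-moment matrix of $(I-\Pi_{H_{\mathcal A}})x$ over the cell is at most $\Lambda I$.
- Every codeword $x$ in the cell satisfies
$$\dim H_{\mathcal A}+\log(1/\pi_{\mathcal A})\le3\|\Pi_{H_{\mathcal A}}x\|^2/\Lambda+2n^{1/4}.\tag{9}$$

We build a tree whose root carries the whole message set and $H=\{0\}$. At a node with subspace $H$, form the second-moment matrix of $(I-\Pi_H)x$ over its remaining messages. Let $F$ be spanned by the eigenvectors with eigenvalue above $\Lambda$, and let $\beta$ be the sum of these eigenvalues.

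If $\beta\le n^{1/4}$, the remaining messages form a cell with subspace $H\oplus F$. Otherwise, move the messages with $\|\Pi_Fx\|^2\ge\beta/2$ to a new child with subspace $H\oplus F$, and repeat at the node with what is left.

The mean of $\|\Pi_Fx\|^2$ is $\beta$ and its maximum is $O(n)$. So each move takes a fraction at least $c/n$ of the remaining messages, and a node has $O(n^2)$ children. At depth $r$, every codeword satisfies
$$2\|\Pi_Hx\|^2\ge\max\{\Lambda\dim H,\ rn^{1/4}\}.$$
Hence the tree is finite. Give a cell at depth $r$ the weight $n^{-3r}/2$. For large $n$ the weights sum to at most one, and both properties hold.

*Step 2: Auxiliary densities.* Let $U$ be the tuple of cells containing the messages. Given $U$, the messages are independent and uniform on their cells. Let $\pi_U$ be the product of the weights, $H$ the sum of the subspaces, and $m=\dim H$. A tilde denotes projection onto $H^\perp$. Put
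$$b=\sum_k\big(n\hat p_k-\|\tilde X_k\|^2\big),\qquad \hat\xi_0=\frac{\|\tilde Z\|^2-(n-m)}{\sqrt n},\qquad \hat\xi_k=\frac{\langle\tilde X_k,\tilde Y^{k-1}\rangle}{\sqrt n}.$$
By Step 1, the $\hat\xi_k$ have bounded second moments. Since $b\ge\sum_k\|\Pi_HX_k\|^2$, (9) gives
$$m+\log(1/\pi_U)\le3b/\Lambda+2Kn^{1/4}.$$
Define $\hat N_j$ as in (4), using $\hat\xi$ and $\hat P_j$.

Let $\gamma_j$ be the centered Gaussian law on $H^\perp$ with variance $1+\hat P_j$ per dimension. Take any sets $\mathcal B_j\subseteq H^\perp$, depending on $U$, with $\gamma_j(\mathcal B_j)\le e^{-n^{2/3}}$. In (8), use the density of
$$\sum_U\pi_U\ \mathcal N(0,\Lambda I_H)\otimes\Big[\tfrac12\big(1+e^{n^{2/3}}1_{\mathcal B_j}\big)\gamma_j\Big],$$
and bound it below by the term of the actual $U$.

Because $\|\Pi_HY^j\|^2\le2Kb+2\|\Pi_HZ\|^2$, the factor on $H$ contributes at most $\frac m2\log\Lambda+Kb/\Lambda$ to the log-ratio. The factor $\gamma_j$ contributes
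$$(n-m)\mathsf C(\hat P_j)+\frac{\|\tilde Y^j\|^2}{2(1+\hat P_j)}-\frac{\|\tilde Z\|^2}2 .$$
Expand the square and use $\mathsf C(x)\ge x/(2+2x)$. On $\{\hat W=W\}$, outside an event of probability $o(1)$, we obtain for all $j$
$$\mu_j\le n\mathsf C(\hat P_j)+\sqrt n\hat N_j+\eta b-\frac{b\,1\{j=K\}}{2(1+\hat P_K)}-n^{2/3}1\{\tilde Y^j\in\mathcal B_j\}+O(n^{1/4}),\tag{10}$$
where $\eta=(K+3+3\log\Lambda)/\Lambda$. Choose $\Lambda$ so large that $\eta\le1/(4+4\hat P_K)$ for all $n$.

If $d_n(S_K)\to-\infty$, then (10) with $j=K$ and the tightness of $\hat N_K$ force the success probability to zero. The same argument applies to $S_j$ after fixing the other users' messages at their best values. This proves (i).

*Step 3: Gaussian limit.* Now let $d_n\to d$. Put $\sigma_k^2=p_k(1+\hat P_{k-1})$. For $y\in H^\perp$, define
$$\zeta_k(y)=\sqrt{p_k}\,\langle\tilde X_k,y\rangle/\|\tilde X_k\|\quad\text{if }\|\tilde X_k\|^2\ge np_k/2,$$
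and let $\zeta_k(y)$ be an independent $\mathcal N(0,\sigma_k^2)$ variable otherwise.

By Step 1, the function $y\mapsto\mathbb E[e^{\mathrm it\zeta_k(y)}\mid U]$ is $|t|\sqrt{2\Lambda/n}$-Lipschitz. Its $\gamma_{k-1}$-mean is $e^{-t^2\sigma_k^2/2}$. Enumerate the rationals. Let $\mathcal B_{k-1}$ be the set where this function deviates from its mean by more than $|t|n^{-1/8}$ for one of the first $n$ rationals $t$. Gaussian concentration gives
$$\gamma_{k-1}(\mathcal B_{k-1})\le4ne^{-cn^{3/4}},$$
so these sets are admissible in Step 2. Put $\mathcal B_K=\emptyset$.

Let $\xi'_0=(\|Z\|^2-n)/\sqrt n$. Let $\xi'_k=\zeta_k(\tilde Y^{k-1})$ if $\tilde Y^{k-1}\notin\mathcal B_{k-1}$, and let it be an independent $\mathcal N(0,\sigma_k^2)$ variable otherwise. Condition on $U$, $Z$, the first $k-1$ messages and the earlier auxiliary variables. For each rational $t$ and large $n$, the characteristic function of $\xi'_k$ is then within $|t|n^{-1/8}$ of $e^{-t^2\sigma_k^2/2}$. Successive conditioning and tightness show that $\xi'$ converges in law to $\xi$.

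On $\{\hat W=W\}$, outside an event of probability $o(1)$, (10) with $j=K$ gives
$$b\le C_1\sqrt n\,(1+|\hat N_K|),$$
with $C_1$ independent of $\Lambda$. With the same kind of exception, $b,m\le n^{3/5}$, and (10) gives $\tilde Y^j\notin\mathcal B_j$ for $j\ge1$. Also $\Pr\{\tilde Z\in\mathcal B_0\}\to0$, since $\tilde Z$ has law $\gamma_0$ given $U$. Thus $\hat\xi-\xi'\to0$ in probability on $\{\hat W=W\}$. By (10),
$$\limsup_n\Pr\{\hat W=W\}\le\Pr\Big\{L(S_j)\le\frac{d(S_j)}{2(1+P_j)}+N_j+C_1\eta(1+|N_K|)\ \ \forall j\Big\}.$$
Letting $\Lambda\to\infty$ proves the converse in (ii).

*Step 4: Achievability.* This follows [10]. Draw independent spherical codewords. Let $q_S$ be the density of $\mathcal N(0,(1+\hat p(S))I)$. Decode to the unique tuple satisfying, for all nonempty $S$,
$$\log\frac{\varphi(Y-\sum_kx_k)}{q_S(Y-\sum_{k\notin S}x_k)}>\sum_{k\in S}\log M_k+n^{1/4}.$$

The spherical average of $e^{\langle x,y\rangle}$ increases with the radius. A $\mathcal N(0,\hat p_kI)$ vector has squared norm in $[n\hat p_k,(n+1)\hat p_k]$ with probability at least $c/\sqrt n$. So the spherical average of $\varphi(y-x)$ is at most $C\sqrt n$ times its Gaussian average. Apply this to each user in $S$. Markov's inequality and the union bound show that some wrong tuple passes with probability at most $Cn^{K/2}e^{-n^{1/4}}$.

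For the true tuple, the left side is $n\mathsf C(\hat p(S))+O_P(\sqrt n)$. By Lemma 1, only the sets $S_j$ matter. For them it equals $n\mathsf C(\hat P_j)+\sqrt n\hat N_j$ with $H=\{0\}$. Given $Z$ and the earlier codewords, $\hat\xi_k$ is $\sqrt{\hat p_k}\|Y^{k-1}\|$ times a coordinate of a uniform unit vector. Hence $\hat\xi$ converges in law to $\xi$, and the success probability tends to $\Psi(d)$. ∎

### C. Completion of the Proof

By (7), any $\hat p\in\mathcal P(\bar e+g_n/\sqrt n)$ equals $p+(g_n+f_n)/\sqrt n$ with $f_n\in\mathcal T$. Along a subsequence, either $f_n\to d\in\mathcal T$ or $\|f_n\|\to\infty$. By Lemmas 1 and 2, the best success probability then tends to $\Psi(g+d)$ or to $0$, respectively. Conversely, (7) shows that each constant choice $f_n=d\in\mathcal T$ is feasible for large $n$. ∎

## Appendix B: Proof of Theorem 2

### A. Lower Bound

Condition on the arrivals. The transfers become deterministic, and (1) at $t=n$ shows that the code is an ordinary MAC code with powers in $\mathcal P(\bar E_n)$. Its conditional error is at least $\varepsilon_{\rm g,EC}(n,M,\bar E_n)$. Averaging gives $\varepsilon_B\ge\varepsilon_{\rm EH}\ge\bar\varepsilon$.

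### B. Hiding a Perturbation in the Noise

For $u,v\in\mathbb R^n$ with $\|u\|^2=n$, define
$$\kappa(u,v)=\|v-u\|^2+\big|n-\|v\|^2\big|.$$

**Lemma 3.** *Let $n\ge2K$ and $x_k=\sqrt{q_k}\,y_k$, with $\|y_k\|^2=n$ and $0\le q_k\le q$. Let $O$ be a Haar orthogonal matrix independent of $Z$. Put $u_k=Oy_k$, and let $v_k$ be a measurable function of $u_k$. The laws of*
$$O^{\mathsf T}\Big(\sum_k\sqrt{q_k}\,v_k+Z\Big)\qquad\text{and}\qquad\sum_kx_k+Z$$
*differ in total variation by at most $C\big(1+\sum_k\mathbb E\kappa(u_k,v_k)\big)/\sqrt n$, where $C$ depends only on $K$ and $q$.*

*Proof:* Put $D=O^{\mathsf T}\sum_k\sqrt{q_k}(v_k-u_k)$. The vector $O^{\mathsf T}Z$ is standard Gaussian and independent of $O$, so we must compare $D+Z$ with $Z$.

Let $V$ be a $K$-dimensional subspace containing all $y_k$. If an orthogonal $Q$ fixes $V$ pointwise, replacing $O$ by $OQ$ leaves every $u_k$ unchanged. Thus $D$ has the law of $\Pi_VD+r\omega$, where $r=\|\Pi_{V^\perp}D\|$ and $\omega$ is an independent uniform unit vector in $V^\perp$.

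For fixed $r$, the $\chi^2$-divergence of $Z+r\omega$ from $Z$ is
$$\mathbb E e^{r^2\langle\omega,\omega'\rangle}-1\le e^{r^4/(2(n-K))}-1,$$
where $\omega'$ is an independent copy of $\omega$. So their total variation distance is at most $r^2/\sqrt{n-K}$; this is trivial when the bound exceeds one. The distance in the lemma is therefore at most
$$\mathbb E\|\Pi_VD\|+\mathbb E\|D\|^2/\sqrt{n-K}.$$

Write $\kappa_k=\kappa(u_k,v_k)$. For the second term, $\|D\|^2\le Kq\sum_k\kappa_k$. For the first, expand $\Pi_VO^{\mathsf T}(v_k-u_k)$ in an orthonormal basis of $V$ starting with $y_k/\sqrt n$. Its first coordinate has magnitude
$$\frac{|\langle v_k-u_k,u_k\rangle|}{\sqrt n}=\frac{\big|\|v_k\|^2-n-\|v_k-u_k\|^2\big|}{2\sqrt n}\le\frac{\kappa_k}{2\sqrt n}.$$
Given $u_k$, the image under $O$ of any other basis vector is uniform on the unit sphere of $u_k^\perp$. The corresponding coordinate has conditional second moment at most $\kappa_k/(n-1)$. Now use $\sqrt{\kappa_k}\le1+\kappa_k$. ∎

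We will also need the following. If $v^\circ$ is $v$ with its last $h$ coordinates set to zero, then
$$\kappa(u,v^\circ)\le3\kappa(u,v)+3\sum_{i>n-h}u_i^2.\tag{11}$$
For uniform $u$, the last sum has mean $h$.

### C. Fitting a Codeword to an Energy Profile

A *profile* is a nondecreasing function $a$ on $\{0,\dots,n\}$ with $a(0)=0$ and $a(n)=n$.

Let $\ell\le n/3$ be a power of two. Partition $[0,n]$ at $0,1,2,4,\dots,\ell$ and at the mirror points $n-\ell,\dots,n-1,n$. Divide the middle into blocks with integer lengths in $[\ell,2\ell]$. Call the endpoints $t_0,\dots,t_J$ and the lengths $\ell_j$. Then $\ell_1=\ell_J=1$, adjacent lengths differ by a factor of at most four, and
$$J\le C(\log n+n/\ell).$$

Let $r_j(a)$ be the maximum minus the minimum of $a(t)-t$ on $[t_{j-1},t_j]$. The *roughness* of $a$ is the convex functional
$$\rho(a)=\sum_jr_j(a)^2/\ell_j .$$

**Lemma 4.** *Let $a$ be a profile. Let $\|u\|^2=n$, with no zero coordinate, and put $b(t)=\sum_{i\le t}u_i^2$ and $r_j=r_j(a)+r_j(b)$. There is a vector $v$, measurable in $(a,u)$, such that*
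$$0\le a(t)-\sum_{i\le t}v_i^2\le2\max_jr_j\ \text{ for all }t,\qquad \kappa(u,v)\le C\big(1+\rho(a)+\rho(b)\big).$$

*Proof:* Put $r_0=r_{J+1}=0$ and $m_j=\max(r_j,r_{j+1})$. For $t\in[t_{j-1},t_j]$, write $b(t)=(1-\beta)b(t_{j-1})+\beta b(t_j)$ and define
$$\tilde f(t)=(1-\beta)\big(a(t_{j-1})-m_{j-1}\big)+\beta\big(a(t_j)-m_j\big).$$
The function $a-b$ oscillates by at most $r_j$ on this block. So $(1-\beta)a(t_{j-1})+\beta a(t_j)$ is within $r_j$ of $a(t)$. Since $m_{j-1},m_j\ge r_j$, we get $0\le a-\tilde f\le2\max_jr_j$.

Let $f(t)=\max\{0,\tilde f(0),\dots,\tilde f(t)\}$. Then $f(0)=0$, and $\tilde f\le f\le a$ because $a$ is nonnegative and nondecreasing. Define
$$v_i=\operatorname{sgn}(u_i)\sqrt{f(i)-f(i-1)}.$$
This gives the first claim.

Put $w_j=\tilde f(t_j)-\tilde f(t_{j-1})$ and $b_j=b(t_j)-b(t_{j-1})$. Let $\tilde v_i=u_i\sqrt{w_j^+/b_j}$ on block $j$. Then $\tilde v_i^2=(\tilde f(i)-\tilde f(i-1))^+\ge v_i^2$, so
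$$\|v-\tilde v\|^2\le\|\tilde v\|^2-\|v\|^2\le m_0+\sum_j(-w_j)^+\le m_0+\sum_j\frac{(w_j-\ell_j)^2}{\ell_j}.$$
Comparing both square roots with $\sqrt{\ell_j}$ gives
$$\|\tilde v-u\|^2=\sum_j\Big(\sqrt{w_j^+}-\sqrt{b_j}\Big)^2\le2\sum_j\frac{(w_j-\ell_j)^2+(b_j-\ell_j)^2}{\ell_j}.\tag{12}$$
Here $|b_j-\ell_j|\le r_j$ and $|w_j-\ell_j|\le2(r_{j-1}+r_j+r_{j+1})$. Finally, $0\le n-\|v\|^2\le m_J$, and $m_0+m_J\le2+r_1^2/\ell_1+r_J^2/\ell_J$. Summing these bounds proves the second claim. ∎

We next bound the roughness of random profiles. Let $\chi_i\ge0$ be i.i.d. with positive mean, empirical mean $\bar\chi$ and centered partial sums $T_t$. When $\bar\chi>0$, let $a(t)=\sum_{i\le t}\chi_i/\bar\chi$. Then $\bar\chi(a(t)-t)=T_t-tT_n/n$, so
$$\bar\chi\,r_j(a)\le2\max_{t_{j-1}\le t\le t_j}|T_t-T_{t_{j-1}}|+\ell_j|T_n|/n.\tag{13}$$
This has three consequences.

1. With finite variance, Doob's inequality gives $\mathbb E[\bar\chi^2\rho(a)]\le CJ$.
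2. The profile $b$ of a uniform spherical vector arises from squared standard Gaussians. In that case $\bar\chi$ is independent of $b$ and $\mathbb E\bar\chi^2\ge1$. Hence $\mathbb E\rho(b)\le CJ$.
3. With a moment of order $4/3$ and the largest admissible $\ell$, we have $\rho(a)=o_P(\sqrt n)$.

For the third, split $\chi_i$ into a bounded part and a remainder of small $L^{4/3}$ norm. The von Bahr–Esseen inequality [21] bounds the absolute $4/3$-moment of a sum of independent centered variables by twice the sum of their absolute $4/3$-moments. Together with Doob's inequality, it gives $\mathbb E\max_{t\le m}|T_t|=o(m^{3/4})$. The block lengths grow geometrically from both ends, with at most four middle blocks. So (13) gives
$$\mathbb E\big[\bar\chi\sqrt{\rho(a)}\big]\le\sum_j\mathbb E[\bar\chi\,r_j(a)]/\sqrt{\ell_j}=o(n^{1/4}).$$

### D. Achievability: Parts (a)–(c)

We may take $n$ large. Consider the grid of budgets $s\in n^{-1}\mathbb Z^K$ with $0\le s\le2\bar e$. For each $s$, fix an ordinary code attaining $\varepsilon_{\rm g,EC}(n,M,s)$, with powers $p=\Theta s$ as in (2). These powers are bounded by a constant $p_{\max}$.

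The grid has polynomial size, and the Gaussian channel has a positive error exponent below capacity. So one user can convey $s$ with maximal error at most $1/n$ by a *header* of $h=O(\log n)$ symbols and energy at most $h$.

Let
$$\mathcal F=\{A_k(n-h)\ge n\bar e_k/2\ \text{ and }\ A_k(n)\le2n\bar e_k\ \text{ for all }k\}.$$
Then $\Pr(\mathcal F^c)=o(1)$, and it is $O(1/n)$ under finite variance. Outside $\mathcal F$, the users do nothing. On $\mathcal F$, they act as follows, using a Haar matrix $O$ shared with the receiver.

*Budget.* They select $s_k=(\lfloor A_k(n)\rfloor-4h)/n$. User 1 reserves the fraction $4h/A_1(n)$ of each arrival. By slot $n-h$ the reserve is at least $h$, and user 1 sends the header in the last $h$ slots.

*Transfers.* User $k$ routes the fraction $ns_k/A_k(n)$ of each arrival according to $\Theta$. Put $a_k(t)=nA_k(t)/A_k(n)$. The cumulative income of user $j$ is
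$$\sum_k\Theta_{jk}s_ka_k(t)=p_ja'_j(t),$$
where $a'_j$ is a convex combination of the $a_k$. Thus $\rho(a'_j)\le\sum_k\rho(a_k)$.

*Encoding.* User $j$ writes its codeword as $\sqrt q\,y$, with $\|y\|^2=n$ and $q\le p_j$. It applies Lemma 4 to $a'_j$ and $u=Oy$, and transmits $\sqrt q\,v^\circ$. This satisfies (1). For almost every $O$, none of the finitely many vectors $Oy$ has a zero coordinate.

*Decoding.* The receiver decodes the header and replaces the last $h$ outputs by fresh standard Gaussians. It multiplies the result by $O^{\mathsf T}$ and applies the decoder of the selected code.

On $\mathcal F$ we have $s\ge\tau\bar E_n$ with $\tau=1-Ch/n$. Scaling all codewords of a code for $\bar E_n$ by $\sqrt\tau$ moves their sum by at most $Ch/\sqrt n$. Hence
$$\varepsilon_{\rm g,EC}(n,M,s)\le\varepsilon_{\rm g,EC}(n,M,\bar E_n)+Ch/\sqrt n .$$

Now condition on the arrivals and messages, and apply Lemma 3, Lemma 4, (11) and $\mathbb E\rho(b)\le CJ$. Some fixed value of $O$ and of the receiver's fresh noise does at least as well as the average. Therefore
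$$\varepsilon_{\rm EH}(n,M)\le\bar\varepsilon(n,M)+\Pr(\mathcal F^c)+\mathbb E\Big[1_{\mathcal F}\min\Big\{1,\ C\,\frac{\log n+J+\sum_k\rho(a_k)}{\sqrt n}\Big\}\Big].\tag{14}$$
The last two terms do not depend on $M$. With the largest admissible $\ell$, we have $J=O(\log n)$, and the roughness bounds prove (a) and (b).

For (c), we may assume $B\ge n^{1/4}$, since otherwise the bound is trivial. Let $\ell$ be the largest power of two not exceeding $\min\{n/3,\,c_0B^2/\log n\}$. Bounded variables and squared Gaussians satisfy Bernstein's inequality. For small $c_0$, (13) and a union bound then show that, with probability $1-O(1/n)$, every user has $\max_jr_j\le B/(4p_{\max})$. A user for whom this fails sends no data.

Every other user discards the income that its codeword does not need. By Lemma 4, it stores at most $B/2$ for data, and at most $4h\le B/2$ for the header. Transfers are paid from current arrivals and need no storage. Thus the right side of (14), plus $O(1/n)$, also bounds $\varepsilon_B$. Since $J\le C(1+n/B^2)\log n$, part (c) follows.

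### E. Sharpness: Part (d)

Choose even integers $n_m$ with $n_1=4$ and $n_{m+1}\ge\exp(x_m)$, where $x_m=n_m^{3/4}\log n_m$. Let the arrival be $1+\chi$, where $\chi=x_m$ with probability $1/n_m$ for each $m$, and $\chi=0$ otherwise. All positive moments of order below $4/3$ are finite.

Take $n=n_m$ and $x=x_m$. Put $\chi'=\chi1\{\chi<x\}$, $\mu=1+\mathbb E\chi'$ and $y=\sqrt n(\log n)^{3/2}$. Note that $\chi'\le\log n$ and $1\le\mu\le\bar e$. Let $\mathcal E$ be the event that both of the following hold:

- Exactly one $\chi_i$ is at least $x$, and it equals $x$ and lies in the second half of the block.
- The sum of $1+\chi'_i$ over each half is within $y$ of $n\mu/2$.

By Poisson approximation and Chebyshev's inequality, $\Pr(\mathcal E)\to\frac12\exp(-1)$.

Put
$$I_1=n\mathsf C(\mu+x/n),\qquad I_2=\tfrac n2\big(\mathsf C(\mu)+\mathsf C(\mu+2x/n)\big).$$
Then $I_1-I_2\ge cx^2/n=c\sqrt n\log^2n$, which dominates $y$. Choose $\log M=(I_1+I_2)/2+O(1)$. On $\mathcal E$, we have $n\mathsf C(\bar E_n)\ge I_1-O(y)$. The decoder in Step 4 of Lemma 2 then gives $\varepsilon_{\rm g}(n,M,\bar E_n)\to0$ uniformly on $\mathcal E$.

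Now consider any energy harvesting code on $\mathcal E$. The energies $E_1,E_2$ of the two halves of a codeword satisfy $E_1\le n\mu/2+y$ and $E_1+E_2\le n\mu+x+2y$. In (8), take a product Gaussian density with variances $v_1=1+\mu$ and $v_2=1+\mu+2x/n$ on the two halves. Given the codeword, the log-ratio has variance $O(n)$ and mean
$$I_2+\Big(\frac1{2v_1}-\frac1{2v_2}\Big)\Big(E_1-\frac{n\mu}2\Big)+\frac{E_1+E_2-n\mu-x}{2v_2}\le I_2+2y .$$
So the conditional error tends to one uniformly on $\mathcal E$. Elsewhere it is at least $\varepsilon_{\rm g}(n,M,\bar E_n)$. Hence $\liminf_m\Delta_{n_m}\ge\frac12\exp(-1)$. ∎

## Appendix C: Proof of Theorem 3

### A. Lower Bounds

The vectors $g_n=\sqrt n(\bar E_n-\bar e)$ converge in law to $G$. Theorem 1, Skorokhod representation and bounded convergence give $\bar\varepsilon(n,M)\to1-\mathbb E\Psi^*(G)$. Since $\varepsilon_{\rm on}\ge\varepsilon_{\rm EH}\ge\bar\varepsilon$, this proves the lower bound in (5).

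Under fixed cooperation, with probability tending to one the available powers are $\bar E_n+\nu_n$, where $\nu_n\in\mathcal K$ is deterministic. They equal $p+(g_n+f_n)/\sqrt n$ with deterministic $f_n=\sqrt n(\nu_n-z)\in\mathcal T$. Along a subsequence, either $f_n\to d$ or $\|f_n\|\to\infty$. Lemmas 1 and 2 bound the limiting success probability by $\mathbb E\Psi(G+d)$ or by $0$, respectively. This proves (6).

By Lemma 1, $\Psi(g+d)\to0$ as $\|d\|\to\infty$ in $\mathcal T$. So the supremum in (6) is attained at some $d_0$. Suppose $z\ne0$. Since $\pm z\in\mathcal T$, we have $\Psi^*(tz)=\Psi^*(0)>0$ for all $t$, whereas $\Psi(tz+d_0)\to0$ as $t\to\infty$. Both $\Psi$ and $\Psi^*$ are Lipschitz. Hence the inequality $\Psi(g+d_0)\le\Psi^*(g)$ is strict on a nonempty open set. If $\Sigma$ is nonsingular, this set has positive probability, which proves the last assertion.

### B. Online Achievability

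Fix a finite nonempty set $\mathcal D\subset\mathcal T$ and a routing matrix with $\Theta\bar e=p$.

Let $m$ be the largest integer with $2\sum_{j\le m}j^2\le n$. Partition the slots into $J=2m=O(n^{1/3})$ blocks, so that blocks $j$ and $2m+1-j$ have lengths in $[j^2,j^2+4j]$ for $j\le m$. This is possible because the remainder is below $2(m+1)^2\le4m(m+1)$. With $\ell_0=0$, the lengths satisfy $(\ell_j-\ell_{j-1})^2\le C\ell_j$. Choose a block endpoint $\tau$ with $n-\tau\sim n^{3/4}$.

*Transfers.* Until slot $\tau$, route the arrivals by $\Theta$. Then compute
$$\hat g_n=\Theta\big(A(\tau)-\tau\bar e\big)/\sqrt n,$$
and choose $d_n\in\mathcal D$ maximizing $\Psi(\hat g_n+d)$. For the remaining slots, use a routing matrix with
$$\Theta'\bar e=p+\sqrt n\,d_n/(n-\tau).$$
It exists for large $n$ by (2) and (7). Let $\hat p$ be $p+(\hat g_n+d_n)/\sqrt n$, rounded to multiples of $1/n$. With probability tending to one, $p/2\le\hat p\le2p$. We count the complement as an error.

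*Encoding.* Draw independent codewords $y_k(w)$ uniformly from the sphere of radius $\sqrt n$, and draw a Haar matrix $O$. Let $w_j$ be the income of user $k$ in block $j$, with $w_0=0$. In block $j$, the user sends the corresponding part of $u=Oy_k(W_k)$, rescaled to energy $w_{j-1}$.

All data symbols in the last $\lceil n^{1/4}\rceil$ slots are set to zero. With probability tending to one, the income of user 1 during this pause pays for a final header of $O(\log n)$ symbols conveying $\hat p$. Otherwise the header is omitted. This code is online and satisfies (1).

*Decoding.* The receiver decodes $\hat p$, replaces the outputs in the pause by fresh noise, and multiplies by $O^{\mathsf T}$. It then applies the decoder of Lemma 2 for the codewords $\sqrt{\hat p_k}\,y_k(w)$.

*Analysis.* Write the signal of user $k$, before zeroing, as $\sqrt{\hat p_k}\,v$. Let $b_j$ be the energy of $u$ in block $j$. As in (12),
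$$\|v-u\|^2\le2\sum_j\frac{(w_{j-1}/\hat p_k-\ell_j)^2+(b_j-\ell_j)^2}{\ell_j}.$$
The terms with $b_j$ have total mean $O(J)$. The difference $w_{j-1}-\hat p_k\ell_j$ has three parts:

- The arrival fluctuations contribute $O_P(J)$ to the sum, because routing matrices are bounded.
- The changes in block length contribute $O(J)$.
- The nominal income rate differs from $\hat p_k$ by $O_P(n^{-1/2})$ before $\tau$ and by $O_P(n^{-1/4})$ afterwards. This contributes $O_P(n^{1/4})$.

Moreover, $\ell_J\le5$ and the arrivals after $\tau$ fluctuate by $O_P(n^{3/8})$, so
$$\hat p_k\|v\|^2=\sum_{j<J}w_j=n\hat p_k+O_P(n^{3/8}).$$
By (11), the conditional mean of $\kappa(u,v^\circ)$ given the arrivals is $o_P(\sqrt n)$.

Apply Lemma 3 conditionally on the arrivals, codebooks and messages. The convergence in Lemma 2(ii) is uniform over bounded perturbations, since it holds along every convergent sequence. As $\hat g_n$ converges in law to $\Theta G$, the average success probability is at least
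$$\mathbb E\max_{d\in\mathcal D}\Psi(\Theta G+d)-o(1).$$
Some fixed choice of the codebooks, $O$ and the fresh noise does at least as well. Letting $\mathcal D$ increase to a dense subset of $\mathcal T$ gives
$$\limsup_n\varepsilon_{\rm on}(n,M)\le1-\mathbb E\Psi^*(\Theta G).$$

Finally, fix $g$. For small $t>0$, (2) gives
$$z\pm t(\Theta g-g)=(\Theta-I)(\bar e\pm tg)\in\mathcal K.$$
By (7), $\pm(\Theta g-g)\in\mathcal T$. Hence $\Psi^*(\Theta g)=\Psi^*(g)$, and (5) follows. ∎
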